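# Sharp Convergence Rates for the Central Path of Rational Barrier Methods in Optimal Control with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the central path $u(\mu)$ of Schiela's interior point method for a state constrained linear-quadratic elliptic Neumann problem in two and three dimensions, with a barrier order large enough for strict feasibility. For $1\le p<\infty$ and $0\le s<2/p$ the controls converge in $W^{s,p}$ with every order below $\min\{\frac1p-\frac s2,\frac12-\frac s4\}$. We construct bounded families of data for which no higher order holds. For $s\ge 2/p$ there is in general no algebraic order, even for a fixed smooth desired state. In the borderline space $H^1$ we prove interior convergence with the rate $|\ln\mu|^{-1/2}$ and show that this rate is sharp. In three dimensions the controls need not converge pointwise, even if data and solution are smooth.

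**AMS MSC 2000:** 90C51, 49M15, 49N60

**Keywords:** interior point methods in function space, optimal control, state constraints, lower bounds

## 1 Introduction

Barrier methods replace the measure valued multiplier of a state constraint by a function. It is natural to ask how accurately this function, and the control computed from it, approximate their limits. For barrier functions with rational gradients, Schiela [11] proved that the controls converge in $L_2$ with order $\sqrt\mu$ and that the multipliers converge weakly* as measures. He also observed that interpolation gives rates in some Sobolev spaces [11, Remark 5.7]. The purpose of this paper is to determine how far these three statements can be improved.

We work with the model problem of [11] in dimensions $d=2,3$, with Neumann boundary conditions and a barrier order that ensures strict feasibility. For desired states bounded in $L_2$, the best general order of convergence of the controls in $W^{s,p}$ turns out to be

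$$\theta(s,p)=\min\Big\{\frac1p-\frac s2,\ \frac12-\frac s4\Big\},\qquad 1\le p<\infty,\quad 0\le s<\frac2p, \tag{1}$$

up to an arbitrarily small loss. This order depends neither on the dimension nor on the barrier order. For example, it is $1/p$ in $L_p$ for $p\ge2$, and $\min\{1/p-1/2,1/4\}$ in $W^{1,p}$ for $p<2$.

On the line $s=2/p$ algebraic convergence breaks down, and interpolation does not tell whether there is convergence at all. We treat the two most important spaces on this line. In the interior of the domain the controls converge strongly in $H^1$, and the multipliers in $H^{-1}$, with the sharp rate $|\ln\mu|^{-1/2}$. In $L_\infty$ the controls stay bounded, but for $d=3$ they may fail to converge.

The lower bounds that match (1) use bounded families of data depending on $\mu$. The absence of algebraic rates and the failure of pointwise convergence occur for fixed smooth data. The three-dimensional versions of the rate examples use variable coefficients on a solid torus.

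Barrier methods for state constraints have been developed further in [12, 13, 10] and recently in [2]. To our knowledge, neither sharp rates in norms stronger than $L_2$ nor strong $H^1$-convergence of the central path have been established. More is known about the limit problem, which is a fourth order obstacle problem (cf. [3]). Frehse [8, 9] proved interior $H^3$- and $W^{2,\infty}$-regularity for the biharmonic obstacle problem. Casas, Mateos and Vexler [6] showed, under Dirichlet conditions, that the adjoint state lies in $H^1\cap L_\infty$ and the multiplier in $H^{-1}$.

We borrow two ideas from this theory. The sign of the Hessian of the biharmonic fundamental solution is used as in [9, 4]. Our radial profile with a small contact disc is in the spirit of the example of Caffarelli and Friedman [4], which excludes an a priori modulus of continuity for second derivatives.

The paper is organized as follows. Section 2 fixes the setting. In Section 3 we bound the controls uniformly along the central path and deduce the orders (1). Section 4 is devoted to convergence in $H^1$. In Section 5 we construct the examples and obtain the main theorem.

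## 2 Basic Setting and Energy Estimates

We consider the problem

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac12\|u\|_{L_2}^2\qquad\text{s.t.}\qquad Ly=u,\quad y\ge0. \tag{2}$$

The barrier problem of order $q$ from [11] replaces the constraint $y\ge 0$ by the additional cost $\int_\Omega G(y)\,dx$, where

$$G(y)=-\mu\ln y+\frac{\mu^q}{(q-1)y^{q-1}},\qquad g(y):=-G'(y)=\frac\mu y+\frac{\mu^q}{y^q}.$$

We denote the solutions of the two problems by $(y_*,u_*)$ and $(y(\mu),u(\mu))$.

**Assumption 2.1.** Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smoothly bounded domain. Let $L=L_0+a_0$ with $L_0=-\operatorname{div}(a\nabla\,\cdot)$ and homogeneous Neumann conditions. The coefficients are smooth on $\overline\Omega$, the matrix $a$ is symmetric and positive definite, and $0\le a_0\not\equiv0$. Let $\|y_d\|_{L_2}\le\Lambda$ and $0<\mu\le1/2$. The order $q>1$ is fixed and so large that $y(\mu)>0$ on $\overline\Omega$ for all $y_d$ and $\mu$.

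Such orders exist by [11, Theorem 4.2], where $q>1$ for $d=2$ and $q>3$ for $d=3$ are given. We put $q'=q/(q-1)$. The positive constants $c,C$ may depend on $\Omega,L,q,\Lambda$ and on fixed exponents, subdomains and cut-off functions. Unless stated otherwise, they do not depend on $\mu$ or $y_d$. Spaces $W^{s,p}$ with non-integer $s$ carry the Slobodeckij norm, and $B_r=B(0,r)$.

Let $X$ be the space of $H^2$-functions that satisfy the boundary condition. Define $A=L^2+1$ on $X$ by $\langle Ay,\varphi\rangle=\langle Ly,L\varphi\rangle+\langle y,\varphi\rangle$. This form is equivalent to the $H^2$ scalar product. The function $\varphi_0=L^{-1}1$ is strictly positive on $\overline\Omega$ and serves as a Slater point. The following conditions are necessary and sufficient for optimality (cf. [5] and [11, Theorem 2.6]):

$$Ay_*=y_d+m_*,\qquad y_*\ge0,\quad 0\le m_*\in M(\overline\Omega),\quad\langle m_*,y_*\rangle=0, \tag{3}$$

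$$Ay(\mu)=y_d+m(\mu),\qquad m(\mu)=g(y(\mu)). \tag{4}$$

Our multipliers have the opposite sign to those in [11]. The adjoint state is the negative of the control, so all estimates for controls also hold for adjoint states.

We abbreviate $y=y(\mu)$, $u=u(\mu)$, $m=m(\mu)$, and identify densities with measures. The errors $z=y-y_*$ and $w=u-u_*=Lz$ satisfy

$$Lw+z=Az=m-m_*. \tag{5}$$

The next lemma is essentially contained in [11]. We include the proof because we need all the terms in (6).

**Lemma 2.2.** *The norms $\|y\|_{H^2}$, $\|m\|_{L_1}$ and $\|m_*\|_{M(\overline\Omega)}$ are bounded by $C$. Moreover,*

$$\|w\|_{L_2}^2+\|z\|_{L_2}^2+\langle m,y_*\rangle+\langle m_*,y\rangle=\langle m,y\rangle\le C\mu, \tag{6}$$

$$\|z\|_{L_\infty}\le C\|z\|_{H^2}\le C\sqrt\mu,\qquad \|m\|_{L_1}\le C\big(\|m_*\|_{M(\overline\Omega)}+\sqrt\mu\big). \tag{7}$$

*Proof.* Distinguishing the cases $y\ge\mu$ and $y<\mu$ gives $yg(y)\le2\mu+\mu g(y)$. Testing (4) with $\varphi_0$ gives $\|m\|_{L_1}\le C(1+\|y\|_{H^2})$. Testing it with $y$ then gives $\|y\|_{H^2}^2\le C(1+\|y\|_{H^2})$. Hence both norms are bounded, and $\langle m,y\rangle\le C\mu$. The same tests in (3) bound $m_*$. Finally, (6) and (7) follow by testing (5) with $z$ and with $\varphi_0$. $\square$

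## 3 Uniform Bounds for Controls

We first show that the controls are bounded along the entire central path. The barrier function itself serves as a comparison function.

**Proposition 3.1.** *Under Assumption 2.1,*

$$\|u\|_{L_\infty}+\|u\|_{H^1}+\|y\|_{H^3}\le C,\qquad \|m\|_{L_\infty}\le C\mu^{-q'},\qquad\|G(y)\|_{L_1}\le C\mu|\ln\mu|.$$

*Proof.* Let $V=(L_0+1)^{-1}m\ge0$. Strict feasibility and Schauder estimates give $y,V\in C^2(\overline\Omega)$. Since $(L_0+1)(u-V)=y_d-y+(1-a_0)u$, we have $\|u-V\|_{H^2}\le C$. Thus

$$|L_0y-V|\le C_0$$

for a constant $C_0\ge1$.

If a $C^2$-function $v$ satisfies the Neumann condition, then $L_0v\ge0$ at each of its maximum points in $\overline\Omega$. This includes boundary points, because the full gradient vanishes there.

Let $\psi=y(x_0)$ be the minimum of $y$. Then $L_0y(x_0)\le0$, so $V(x_0)\le C_0$. The semigroup $e^{-tL_0}$ is positive and preserves constants, and $L_0y\ge-C_0$. Hence $e^{-tL_0}y\le y+C_0t$. Since $g$ is convex and decreasing, Jensen's inequality yields

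$$C_0\ge V(x_0)=\int_0^\infty e^{-t}\big(e^{-tL_0}g(y)\big)(x_0)\,dt\ge\frac1e\int_0^1g(\psi+C_0t)\,dt=\frac{G(\psi)-G(\psi+C_0)}{eC_0}.$$

As $G(\psi+C_0)\le G(1)\le C$, we obtain $G(\psi)\le C$. Together with $y\le C$ this implies $|G(y)|\le C$ and $\psi\ge c\mu^{q'}$. The bound on $m$ follows. So does the bound on $\|G(y)\|_{L_1}$, since $|\ln y|\le C|\ln\mu|$ and the rational part of $G(y)$ is at most $Cmy$.

At a maximum point of $V+G(y)$ we have

$$0\le L_0\big(V+G(y)\big)=m-V-mL_0y+g'(y)\,a\nabla y\cdot\nabla y\le m(1+C_0-V).$$

So $V\le1+C_0$ at this point. Because $|G(y)|\le C$, it follows that $V\le C$ everywhere. Finally $\|V\|_{H^1}^2\le C\langle m,V\rangle\le C$. The bounds on $u$ follow, and elliptic regularity bounds $y$ in $H^3$. $\square$

Letting $\mu\to0$ shows that $u_*$ obeys the same bounds as $u$.

**Theorem 3.2 (Algebraic Rates).** *Let Assumption 2.1 hold, and let $1\le p<\infty$, $0\le s<2/p$, $\varepsilon>0$. Then*

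$$\|u(\mu)-u_*\|_{W^{s,p}(\Omega)}\le C\mu^{\theta(s,p)-\varepsilon}.$$

*Proof.* By (5), $Lw$ is bounded in $M(\overline\Omega)$. For $1<r<\infty$ the operator $L^{-1}$ maps $L_r$ to $W^{2,r}$ and $(W^{1,r'})^*$ to $W^{1,r}$. By interpolation it maps $(H^{\sigma,r'})^*$ to $H^{2-\sigma,r}$ for $0<\sigma<1$. If $\sigma r'>d$, the former space contains $M(\overline\Omega)$ (cf. also [1]). So for each such $\sigma$ the error $w$ is bounded in $H^{2-\sigma,r}$ for some $r>1$.

Extend $w$ by reflection and cut-off to a compactly supported function on $\mathbb R^d$. Its Littlewood–Paley pieces $w_k$, $k\ge0$, satisfy

$$\|w_k\|_{L_1}\le C2^{-(2-\sigma)k},\qquad\|w_k\|_{L_2}\le C\sqrt\mu,\qquad\|w_k\|_{L_\infty}\le C.$$

Choose $s/2<t<1/p$ and put $1/\tilde p=\min\{1/p,(1+t)/2\}$. The weights $t$, $2/\tilde p-2t$ and $1+t-2/\tilde p$ are non-negative and sum to one. Hölder's inequality with these weights gives

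$$\|w_k\|_{L_{\tilde p}}\le C2^{-(2-\sigma)tk}\mu^{1/\tilde p-t}.$$

Take $\sigma$ so small that $(2-\sigma)t>s$. Since $\tilde p\ge p$, the Besov space $B^{(2-\sigma)t}_{\tilde p,\infty}(\Omega)$ embeds into $W^{s,p}(\Omega)$ [15]. It remains to note that $1/\tilde p-t\to\theta(s,p)$ as $t\downarrow s/2$. $\square$

## 4 Convergence in the Borderline Space $H^1$

Proposition 3.1 gives weak convergence in $H^1$. For strong convergence we must show that $m$ cannot keep a fixed part of its $H^{-1}$-energy at small scales. Such concentration requires the state to be curved in two directions, and we will show that this happens only on a thin set.

All arguments in this section are interior ones, and they use only (4), (5) and the bounds obtained so far. We may therefore assume $d=3$. The planar case follows by passing to $\Omega\times(-1,1)$, the operator $L-\partial_3^2$, and functions independent of $x_3$.

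Fix $\chi,\tilde\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$ such that $\tilde\chi=1$ on an open set $U\supset\operatorname{supp}\chi$. Put $\nu=\chi m$ and $\tilde\nu=\tilde\chi m$. Both are bounded in $L_1(\mathbb R^3)\cap H^{-1}(\mathbb R^3)$. Define

$$K(x,h)=\frac{1}{8\pi\sqrt{\det a(x)}}\,\nabla_h^2\big|a(x)^{-1/2}h\big|.$$

This is minus the Hessian of the fundamental solution of $L_0^2$ with coefficients frozen at $x$. It is positive semidefinite, has rank two, and is homogeneous of degree $-1$ in $h$. Consequently

$$e_1^TK(x,h)e_1+e_2^TK(x,h)e_2\ge c/|h|\qquad\text{for all orthonormal }e_1,e_2. \tag{8}$$

For a closed ball $B=\overline B(x_0,\rho)\subset U$ with $\rho\le1$, let

$$P_B(x)=\int_{2B}K(x,x-x')\,\tilde\nu(x')\,dx'\ge0.$$

**Lemma 4.1.** *There is a function $H\ge1$ with $\|H\|_{L_2(U)}\le C$ that has the following property. For each such ball $B$ put $\varepsilon_B=\rho\operatorname{ess\,inf}_BH$. Then there is a quadratic polynomial $Q_B$ with Hessian $N_B$ such that*

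$$\sup_B|\nabla^2y-N_B+P_B|\le C\varepsilon_B,\qquad\frac1{|B|}\int_B|P_B|\le C\varepsilon_B,\qquad\sup_B|y-Q_B|\le C\rho^2\varepsilon_B. \tag{9}$$

*Moreover, $\nabla^2y\le CI$ on $U$.*

*Proof.* Let $T$ be the operator with kernel $-\tilde\chi(x)K(x,x-x')$, cut off smoothly for $|x-x'|>\operatorname{diam}\Omega$. It is a pseudodifferential operator of order $-2$ with principal symbol $-\tilde\chi\,\xi\xi^T/(\xi^Ta\xi)^2$. By the composition rule [14, Chapter VI], $TL^2-\tilde\chi\nabla^2$ has order one.

We apply this operator to $\tilde\chi y$, which is bounded in $H^3$. The function $L^2(\tilde\chi y)-\tilde\nu=\tilde\chi(y_d-y)+[L^2,\tilde\chi]y$ is bounded in $L_2$. Hence

$$\nabla^2y(x)=R(x)-\int K(x,x-x')\tilde\nu(x')\,dx'\quad\text{on }U,\qquad\|R\|_{H^2(\mathbb R^3)}\le C.$$

Since $K\ge0$, this proves the last assertion.

With the Hardy–Littlewood maximal operator $\mathcal M$, set

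$$H(x)=1+\big(\mathcal M|\nabla R|^4\big)^{1/4}(x)+\int\frac{\tilde\nu(x')}{|x-x'|^2}\,dx'.$$

The second term is bounded in $L_6$. The squared $L_2$-norm of the third is a multiple of $\int|\widehat{\tilde\nu}(\xi)|^2|\xi|^{-2}d\xi\le C$. Thus $\|H\|_{L_2(U)}\le C$.

Let $N_B$ be the value of $\nabla^2y+P_B$ at $x_0$. By Morrey's inequality in $W^{1,4}$, the oscillation of $R$ on $B$ is at most $C\varepsilon_B$. The same holds for the integral over the complement of $2B$, since the $x$-gradient of its kernel is bounded by $C|x-x'|^{-2}$. This gives the first estimate in (9).

Minkowski's inequality gives

$$\Big(\frac1{|B|}\int_B|P_B|^2\Big)^{1/2}\le C\frac{\tilde\nu(2B)}\rho\le C\varepsilon_B,$$

and hence the second estimate. It also shows that the root mean square of $\nabla^2y-N_B$ on $B$ is at most $C\varepsilon_B$. The third estimate now follows from Poincaré's inequality and the embedding $H^2\hookrightarrow L_\infty$, scaled to $B$. $\square$

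Write $y_{ee}=e^T\nabla^2y\,e$. Since $y\ge0$ and $\varepsilon_B\ge\rho$, second differences of $Q_B$ yield two consequences of (9).

(a) If $y(x_0)\le\rho^3$, then $N_B\ge-C\varepsilon_BI$. Here we use the points $x_0-\rho e$, $x_0$, $x_0+\rho e$ for arbitrary unit vectors $e$.

(b) If also $y(x_0+\rho e)\le\rho^3$ for some unit vector $e$, then $e^TN_Be\le C\varepsilon_B$. Here we use $x_0$, $x_0+\rho e/2$, $x_0+\rho e$. Since $P_B\ge0$, it follows that $y_{ee}\le C\varepsilon_B$ on all of $B$.

Fix $\rho_0\le1$ such that $\overline B(x,\rho_0)\subset U$ for all $x\in\operatorname{supp}\chi$, and let $0<r\le r_0:=\rho_0/3$. We call $k\in r\mathbb Z^3$ *active* if there is a point $x_k\in B(k,r)\cap\operatorname{supp}\chi$ with $y(x_k)\le r^3$. For active $k$, let $N_k$ and $\varepsilon_k$ be the quantities of Lemma 4.1 for the ball $\overline B(x_k,3r)$. Let $\lambda_k$ be the positive part of the middle eigenvalue of $N_k$.

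**Lemma 4.2.** *We have $\sum_{k\text{ active}}r(\lambda_k^2+\varepsilon_k^2)\le C$, independently of $r$.*

*Proof.* The balls $\overline B(x_k,3r)$ have bounded overlap, so $\sum r\varepsilon_k^2\le C\|H\|_{L_2(U)}^2$.

Let $n_k$ be a unit eigenvector for the smallest eigenvalue of $N_k$. We divide the active $k$ with $\lambda_k>0$ into finitely many classes, according to the residue of $k/r$ modulo $30$ and the index of a component of $n_k$ with modulus at least $1/\sqrt3$. It suffices to treat one class, and we may take this index to be $3$. A *layer* consists of the members of the class with the same third coordinate $k_3$.

Let $\rho_k$ be the minimum of $\rho_0$ and the distance from $x_k$ to the nearest other point $x_{k'}$ of its layer. Put $\tilde B_k=\overline B(x_k,\rho_k)$, which contains $\overline B(x_k,3r)$. If $\rho_k<\rho_0$, let $e$ be the unit vector pointing from $x_k$ to that neighbour. Otherwise let $e=(1,0,0)$. In both cases

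$$y_{ee}\le C\varepsilon_{\tilde B_k}\quad\text{on }\tilde B_k.$$

In the first case this is (b). In the second it follows from $\nabla^2y\le CI$ and $\varepsilon_{\tilde B_k}\ge\rho_0$. Averaging (9) over $\overline B(x_k,3r)$ now gives $e^TN_ke\le C(\varepsilon_{\tilde B_k}+\varepsilon_k)$.

Two points of a layer have distance at least $28r$, and their third coordinates differ by at most $2r$. Therefore $|e\cdot n_k|\le\sqrt{2/3}+1/14<0.9$. By (a) we get $e^TN_ke\ge0.19\lambda_k-C\varepsilon_k$, and so

$$\lambda_k\le C(\varepsilon_{\tilde B_k}+\varepsilon_k).$$

The sets $S_k=B(x_k,\rho_k/2)\cap\{|x_3-k_3|<2r\}$ are pairwise disjoint within the class and have volume at least $cr\rho_k^2$. Hence $r\varepsilon_{\tilde B_k}^2\le C\int_{S_k}H^2$, and summation completes the proof. $\square$

We measure the energy of $\nu$ at scales below $r$ by

$$F(r)=\iint\frac{e^{-|x-x'|/r}}{|x-x'|}\,\nu(x)\nu(x')\,dx\,dx'=c\int\frac{|\hat\nu(\xi)|^2}{|\xi|^2+r^{-2}}\,d\xi. \tag{10}$$

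**Proposition 4.3.** *For $\mu^{1/4}\le r<r_0$ we have $F(r)\le C/\ln(r_0/r)$.*

*Proof.* Note first that $F\le C$ and

$$rF'(r)=\frac1r\iint e^{-|x-x'|/r}\nu(x)\nu(x')\,dx\,dx'\le CF(2r)\le C.$$

Put $v(x)=\int_{B(x,r)}\nu(x')|x-x'|^{-1}dx'$. Then $F(r)\le\int v\nu+rF'(r)$.

Let $\eta_k\ge0$, $k\in r\mathbb Z^3$, be a smooth partition of unity with $\operatorname{supp}\eta_k\subset B(k,r)$ and $|\nabla^j\eta_k|\le Cr^{-j}$ for $j\le2$. If $k$ is not active, then $y>r^3\ge\mu$ on $B(k,r)\cap\operatorname{supp}\chi$, so $\nu\le2$ there. All these $k$ together contribute at most $2\int v\le Cr^2$ to $\int v\nu$.

Let $k$ be active, and let $e_1,e_2$ be orthonormal eigenvectors for the two smallest eigenvalues of $N_k$. By (8) and (9),

$$c\,v\le2\lambda_k+C\varepsilon_k-y_{e_1e_1}-y_{e_2e_2}\quad\text{on }B(k,r).$$

Convexity of $G$ gives $-m\,y_{ee}\le\partial_e^2\big(G(y)\big)$ for every $e$. We multiply the previous inequality by $\eta_k\chi m$ and integrate by parts twice:

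$$\int\eta_kv\nu\le C(\lambda_k+\varepsilon_k)\,\nu\big(B(k,r)\big)+Cr^{-2}\int_{B(k,r)}|G(y)|.$$

By Proposition 3.1 the last terms sum to at most $Cr^{-2}\mu|\ln\mu|\le Cr$. Moreover, $\sum_k\nu(B(k,r))^2/r\le CrF'(r)$. The Cauchy–Schwarz inequality and Lemma 4.2 thus yield

$$F(r)\le C\sqrt{rF'(r)}+Cr.$$

The function $\tilde F(r)=F(r)+r$ therefore satisfies $\tilde F^2\le Cr\tilde F'$ on $[\mu^{1/4},r_0]$. Integration from $r$ to $r_0$ gives $1/\tilde F(r)\ge c\ln(r_0/r)$. $\square$

**Theorem 4.4 (Logarithmic Rate).** *Let Assumption 2.1 hold, let $\omega\Subset\Omega$ be open, and let $\chi\in C_c^\infty(\Omega)$. Then*

$$\|u(\mu)-u_*\|_{H^1(\omega)}+\|\chi(m(\mu)-m_*)\|_{H^{-1}}\le C|\ln\mu|^{-1/2}.$$

*If $y_*>0$ on $\partial\Omega$, the estimate for the control holds with $\omega=\Omega$ and a constant that also depends on $y_*$.*

*Proof.* We may assume that $0\le\chi\le1$, that $\chi=1$ near $\overline\omega$, and that $\mu$ is small. Put $\nu_*=\chi m_*$. By (5) and (6), $\|\nu-\nu_*\|_{H^{-2}}\le C\sqrt\mu$. In particular $\hat\nu\to\hat\nu_*$ pointwise as $\mu\to0$. By Fatou's lemma, Proposition 4.3 holds for $\nu_*$ and all $0<r<r_0$.

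Now take $r=\mu^{1/4}$ and split the $H^{-1}$-norm at $|\xi|=1/r$. Using (10) for the high frequencies, we find

$$\|\nu-\nu_*\|_{H^{-1}}^2\le Cr^{-2}\mu+\frac C{\ln(r_0/r)}\le\frac C{|\ln\mu|}.$$

Interior regularity for (5) gives the estimate for $w$.

If $y_*>0$ on $\partial\Omega$, then $m_*=0$ and $m=O(\mu)$ in a neighbourhood of $\partial\Omega$. In that case $m-m_*$ is estimated in $H^1(\Omega)^*$, which gives the global bound. $\square$

## 5 Problems with Slow Convergence

We use the following setting:

$$\Omega=B_{11},\qquad L=-\Delta+a_0,\qquad a_0\ge0\text{ smooth and radial},\quad a_0=0\text{ on }B_{10},\quad a_0=1\text{ near }\partial\Omega. \tag{11}$$

In each example we prescribe $y_*$ and $m_*$ and define $y_d$ by (3). Until Theorem 5.5 we take $d=2$, unless stated otherwise. We need three tools.

*Test functions.* Fix $\varphi^0\in C_c^\infty(B_1)$ with $0\le\varphi^0\le1$ and $\varphi^0=1$ on $\overline B_{1/2}$. For $n$ disjoint discs $B(x_i,h)\subset B_{10}$ put $\varphi=\sum_i\varphi^0((\cdot-x_i)/h)$. The Laplacian of each summand is orthogonal to affine functions. We apply the Bramble–Hilbert lemma [7] on each disc, sum with Hölder's inequality, and use (5). For $0\le s\le2$ and $1\le p<\infty$ this gives

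$$|\langle m-m_*-z,\varphi\rangle|=|\langle w,\Delta\varphi\rangle|\le Ch^{s-2}(nh^2)^{1-1/p}\|w\|_{W^{s,p}}. \tag{12}$$

*The Green's function.* Let $\Gamma(x,x')$ be the kernel of $A^{-1}$, so that $z(x)=\int\Gamma(x,\cdot)\,d(m-m_*)$. The fundamental solution of $\Delta^2$ is $\Phi=|x|^2\ln|x|/8\pi$ for $d=2$ and $\Phi=-|x|/8\pi$ for $d=3$. Let $\chi\in C_c^\infty(B_3)$ equal $1$ on $B_2$. For $|x|\le1$,

$$A\big(\Gamma(x,\cdot)-\chi\Phi(x-\cdot)\big)=-\chi\Phi(x-\cdot)-[\Delta^2,\chi]\Phi(x-\cdot).$$

The right hand side is a $C^2$-function of $x$ with values in $L_2$, and $A^{-1}$ maps $L_2$ into $H^4\hookrightarrow C^2(\overline\Omega)$. Hence on $\overline B_1\times\overline\Omega$ the function $\Gamma$ is Lipschitz for $d=2,3$. For $d=2$, the gradient $\nabla_x\Gamma$ is Hölder continuous there with every exponent $\gamma<1$.

*A radial profile.* The following lemma provides concentrated multipliers with smooth data.

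**Lemma 5.1.** *Let $0<\ell\le1$, $0<\rho\le1/16$ and $\kappa=1/|\ln\rho|$. There is $Z\in H^2(\mathbb R^2)$ with support in $B_\ell$ such that*

$$0\le Z\le|x|^2/4,\qquad Z=0\text{ on }\overline B_{\ell\rho},\qquad|x|^2\le C(Z+\rho)\text{ on }B_{\ell/2},$$

*and $(\Delta^2+1)Z=\sigma+f$. Here $\sigma$ is the uniform measure of mass $2\pi\kappa$ on the circle $|x|=\ell\rho$, and $f\in C_c^\infty(B_\ell)$ satisfies $\|f\|_{C^k}\le C_k\ell^{-2-k}$. The constants do not depend on $\ell$ or $\rho$.*

*Proof.* For radial functions on the unit disc let $Jv(r)=\int_0^rv(t)\,t\ln(r/t)\,dt$, so that $\Delta Jv=v$. If $v$ is non-negative and non-decreasing, then so is $Jv$, and $Jv\le r^2v/4$.

Put $v_0=\kappa\max\{\ln(r/\rho),0\}$, which takes values in $[0,1]$, and

$$Y=\sum_{k\ge0}(-\ell^4)^kJ^{2k+1}v_0.$$

The series alternates, and its terms decrease at least by the factor $16$. Hence $\frac{15}{16}Jv_0\le Y\le Jv_0\le r^2/4$. Since $v_0\ge1/2$ for $r\ge\sqrt\rho$, we have $Y\ge cr^2$ for $r\ge2\sqrt\rho$.

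Moreover, $(\Delta^2+\ell^4)Y=\Delta v_0$, and this is the uniform measure of mass $2\pi\kappa$ on $r=\rho$. By interior estimates, all derivatives of $Y$ are bounded on $1/2\le r\le3/4$, uniformly in $\ell$ and $\rho$. Take $Z(x)=\ell^2(\zeta Y)(x/\ell)$ with a cut-off function $0\le\zeta\le1$ that equals $1$ on $B_{1/2}$ and is supported in $B_{3/4}$. $\square$

The two terms in (1) have different origins. The second comes from a multiplier that oscillates at the scale $\mu^{1/4}$.

**Proposition 5.2.** *For each small $\mu$ there is $y_d$ with $|y_d|\le1$ such that $\|w\|_{W^{s,p}}\ge c\mu^{1/2-s/4}$ for $0\le s\le2$, $1\le p<\infty$.*

*Proof.* Let $h=\mu^{1/4}$, and let $D_i$ be the discs of radius $h$ centred at the points of $4h\mathbb Z^2\cap B_1$. Let $m_*$ be the indicator function of $\Omega\setminus\bigcup D_i$. Put $y_*=0$ and $y_d=-m_*$.

A non-zero affine function cannot vanish on an annulus. By equivalence of norms on $W^{2,1}$ and scaling,

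$$\int_{D_i}y\le C\int_{2D_i\setminus D_i}y+Ch^2\int_{2D_i}|\nabla^2y|.$$

Summing over $i$ and using (6) and (7), we get $\int_{\bigcup D_i}y\le C(\mu+h^2\sqrt\mu)\le C\mu$.

The test function $\varphi$ for these discs satisfies $\int\varphi\ge c$ and $\langle m_*,\varphi\rangle=0$. By the Cauchy–Schwarz inequality,

$$\langle m,\varphi\rangle\ge\mu\int\frac\varphi y\ge\mu\,\frac{(\int\varphi)^2}{\int\varphi y}\ge c.$$

Since $\langle z,\varphi\rangle\le C\mu$, (12) yields $\|w\|_{W^{s,p}}\ge ch^{2-s}$. $\square$

The first term in (1) comes from a displacement. On a region where state and multiplier both vanish, the logarithmic part of the barrier exerts a force of order $\sqrt\mu$. This force tilts the state at a distant contact point and pushes a concentrated multiplier away from its position.

**Proposition 5.3.** *Let $0<\eta<1/2$. For each sufficiently small $\mu$ there is a smooth $y_d$, bounded in every $C^k(\overline\Omega)$ independently of $\mu$ and $\eta$, such that $\|w\|_{W^{s,p}}\ge c\mu^{1/p-s/2+\eta}$ for $0\le s\le2$, $1\le p<\infty$.*

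*Proof.* Let $W=\partial_{x_1}\Gamma$. By symmetry $W(0,\cdot)$ is odd in $x_1'$, so $W(0,0)=0$. It does not vanish identically, since otherwise $\partial_1(A^{-1}f)(0)=0$ for every $f$. Hence there are $\ell\le1$ and a closed disc $D'\subset\Omega\setminus\overline B_\ell$ with $W\ge c$ on $B_\ell\times D'$. Let $D$ be a smaller concentric closed disc.

Choose a smooth function $b\ge0$, constant near $\partial\Omega$, whose zero set is $\overline B_{\ell/4}\cup D$. Apply Lemma 5.1 with $\kappa=\mu^\eta$, that is, with $\rho=\exp(-\mu^{-\eta})$. Then $\rho\le\mu$ for small $\mu$. Put

$$y_*=b+Z,\qquad m_*=\sigma,\qquad y_d=Ab+f.$$

These satisfy (3), and $y_d$ has the stated bounds.

On $D$ we have $y=z\le C\sqrt\mu$, so $m(D)\ge c\sqrt\mu$. By (7), $m+m_*$ has total mass at most $C\kappa$. On $\Omega\setminus D'$ we have $|x|^2\le C(y_*+\rho)$, so (6) gives

$$\int_{\Omega\setminus D'}|x'|^2\,d(m+m_*)\le C\mu.$$

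Let $\gamma=1-\eta/2$. We have $|W(x,x')|\le C(|x|^\gamma+|x'|^\gamma)$. For $|x|\le\sqrt\mu$, Hölder's inequality therefore shows

$$\int_{\Omega\setminus D'}|W(x,\cdot)|\,d(m+m_*)\le C\mu^{\gamma/2}\kappa^{1/2}=C\mu^{1/2+\eta/4}.$$

The disc $D'$ contributes at least $c\sqrt\mu$ to $\partial_1z(x)$. Consequently, for small $\mu$,

$$\partial_1z\ge c_1\sqrt\mu\quad\text{on }B_{\sqrt\mu},$$

with a constant $0<c_1\le1/2$.

Let $h=c_1\sqrt\mu/2$. For $|x|\le h$ and $\tilde x=x-(h,0)$ we have $z(\tilde x)\ge-y_*(\tilde x)\ge-h^2$. Hence

$$y(x)\ge z(x)\ge z(\tilde x)+2h^2\ge h^2.$$

Thus $m\le C$ on $B_h$, whereas $m_*$ has mass $2\pi\kappa$ in $B_{h/2}$. The test function for the single disc $B_h$ satisfies $\langle m_*-m+z,\varphi\rangle\ge2\pi\kappa-C\mu\ge\kappa$. Now (12) gives $\|w\|_{W^{s,p}}\ge c\kappa h^{2/p-s}$. $\square$

On the line $s=2/p$ we use contact discs that are too small for the barrier to resolve.

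**Proposition 5.4.** *(i) For each small $\mu$ there is a smooth $y_d$, bounded in every $C^k(\overline\Omega)$ independently of $\mu$, with $\|w\|_{H^1(B_1)}\ge c|\ln\mu|^{-1/2}$.*

*(ii) Let $\delta(\mu)>0$ tend to zero as $\mu\to0$. There are a single $y_d\in C^\infty(\overline\Omega)$ and a sequence $\mu_j\to0$ along which, for every $1\le p<\infty$,*

$$\|w\|_{H^1(B_1)}\ge c\,\delta(\mu)|\ln\mu|^{-1/2},\qquad\|w\|_{W^{2/p,p}(\Omega)}\ge c\,\delta(\mu)|\ln\mu|^{-1}.$$

*Here a norm is taken to be infinite if $w$ does not belong to the space.*

*Proof.* For $j\ge1$ let $x_j=(2^{-j},0)$, $\ell_j=2^{-j-2}$ and $\beta_j=2^{-j^2}$. The discs $B(x_j,\ell_j)$ are disjoint and lie in $B_1$. Let $Z_j,\sigma_j,f_j$ be given by Lemma 5.1 with $\ell_j$ and $\rho_j=\mu_j^{4q'}$, translated to $x_j$. The numbers $\mu_j$ will be chosen below. Put

$$y_*=\sum_j\beta_jZ_j,\qquad m_*=\sum_j\beta_j\sigma_j,\qquad y_d=\sum_j\beta_jf_j.$$

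Then (3) holds, and $y_d$ is bounded in every $C^k$, independently of the choice of the $\mu_j$.

Fix $j$ and let $\mu=\mu_j$, so that $\kappa_j=1/(4q'|\ln\mu|)$. Let $\varphi\in H^1$ take values in $[0,1]$, equal $1$ on $\overline B(x_j,\ell_j\rho_j)$, and vanish outside $B(x_j,\ell_j\sqrt{\rho_j})$. By (5) and Proposition 3.1,

$$-\langle\nabla w,\nabla\varphi\rangle=\langle m_*-m+z,\varphi\rangle\ge2\pi\beta_j\kappa_j-C\mu^{-q'}\rho_j\ge\beta_j\kappa_j,$$

provided that $\mu_j$ is small enough in terms of $\beta_j$.

If $\varphi$ is harmonic between the two circles, then $\|\nabla\varphi\|_{L_2}^2=4\pi\kappa_j$. This gives $\|\nabla w\|_{L_2(B_1)}\ge c\beta_j\sqrt{\kappa_j}$. If instead $\varphi$ is the test function of (12) for the disc $B(x_j,2\ell_j\rho_j)$, we obtain $\|w\|_{W^{2/p,p}}\ge c\beta_j\kappa_j$.

For (i), keep only the term $j=1$ and take $\mu_1=\mu$. For (ii), choose $\mu_j\to0$ so small that also $\delta(\mu_j)\le\beta_j$. $\square$

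These examples carry over to $d=3$. On $B_{11}\times\mathbb R/2\pi\mathbb Z$ define

$$\Psi(x_1,x_2,\vartheta)=\big(\sqrt{2x_1+30}\,\cos\vartheta,\ \sqrt{2x_1+30}\,\sin\vartheta,\ x_2\big).$$

This is a volume preserving diffeomorphism onto a smoothly bounded solid torus. On the torus take $a\circ\Psi=D\Psi\,D\Psi^T$, and transport $a_0$ by $\Psi$. Then $L$ corresponds to $-\Delta-\partial_\vartheta^2+a_0$ with Neumann conditions. Planar solutions of (3) and (4), extended constantly in $\vartheta$, thus solve the three-dimensional problems, and their Sobolev norms are equivalent to the planar ones.

We have now collected the estimates for our main result.

**Theorem 5.5 (Sharp Rates for State Constraints).** *Let $d\in\{2,3\}$, and let $q$ be as in Assumption 2.1. Consider the planar setting (11) if $d=2$, and the solid torus above if $d=3$. Let $\Lambda$ be sufficiently large, and define the worst case error in a space $Y$ by*

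$$E_Y(\mu)=\sup_{\|y_d\|_{L_2}\le\Lambda}\|u(\mu)-u_*\|_Y.$$

*(i) For $1\le p<\infty$ and $0\le s<2/p$,*

$$\lim_{\mu\to0}\frac{\ln E_{W^{s,p}(\Omega)}(\mu)}{\ln\mu}=\min\Big\{\frac1p-\frac s2,\ \frac12-\frac s4\Big\}.$$

*(ii) There is an open set $\omega\Subset\Omega$ such that, for all small $\mu$,*

$$c|\ln\mu|^{-1/2}\le E_{H^1(\omega)}(\mu)\le C|\ln\mu|^{-1/2}.$$

*No rate $o(|\ln\mu|^{-1/2})$ holds for all smooth $y_d$, even with constants that depend on $y_d$.*

*(iii) There is a smooth $y_d$ for which $\|u(\mu)-u_*\|_{W^{s,p}(\Omega)}=O(\mu^\varepsilon)$ fails for all $\varepsilon>0$, $1\le p<\infty$ and $s\ge2/p$.*

*The upper bounds in (i) and (ii) hold for every problem that satisfies Assumption 2.1.*

*Proof.* Part (i) follows from Theorem 3.2 and Propositions 5.2 and 5.3. Part (ii) follows from Theorem 4.4 and Proposition 5.4. For its last sentence, given a rate $\delta(\mu)|\ln\mu|^{-1/2}$ with $\delta\to0$, we apply Proposition 5.4(ii) with $\sqrt\delta$. Part (iii) is Proposition 5.4(ii) with $\delta(\mu)=1/|\ln\mu|$, together with the embedding $W^{s,p}\hookrightarrow W^{2/p,p}$. $\square$

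It remains to consider $L_\infty$. In three dimensions, a force of order $\sqrt\mu$ acting within a radius of order $\sqrt\mu$ changes the control by an amount of order one.

**Theorem 5.6 (Failure of Pointwise Convergence).** *Consider the setting (11) with $d=3$, and let $q$ be as in Assumption 2.1. There is $y_d\in C^\infty(\overline\Omega)$ such that $y_*$ and $u_*$ are smooth, $m_*=0$, and*

$$\liminf_{\mu\to0}\big(u(\mu)(0)-u_*(0)\big)>0.$$

*Proof.* The function $\Gamma(0,\cdot)$ is radial. On $(0,10)$ the function $\phi(r)=r\Gamma(0,r)$ is a non-trivial solution of $\phi''''+\phi=0$. With $r_1=\pi\sqrt2<5$, every solution of this equation satisfies

$$\phi(r+r_1)+\phi(r-r_1)=-2\cosh(\pi)\,\phi(r).$$

If $\phi$ were non-negative, it would vanish on $(r_1,10-r_1)$ and hence identically. Therefore $\Gamma(0,\cdot)\le-c$ on some closed ball $D'\subset B_{10}\setminus\{0\}$. Let $D$ be a smaller concentric closed ball.

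Choose a smooth function $y_*\ge0$ with zero set $\{0\}\cup D$ that equals $|x|^2$ near $0$ and is constant near $\partial\Omega$. Put $m_*=0$ and $y_d=Ay_*$.

By (7), $\|m\|_{L_1}\le C\sqrt\mu$ and $m(D)\ge c\sqrt\mu$. Since $\Gamma$ is Lipschitz and $z(0)=y(0)>0$, we have $z(x)\ge-C_1\sqrt\mu\,|x|$ on $B_1$, with a constant $C_1\ge1$. Let $h=2C_1\sqrt\mu$. For small $\mu$ it follows that $y\ge\max\{\mu,c|x|^2\}$ outside $B_h\cup D'$. There $m\le C\mu/|x|^2$, so this region carries mass at most $C\mu$. Consequently

$$0<z(0)=\int\Gamma(0,\cdot)\,m\le C\,m(B_h)-c\sqrt\mu+C\mu,$$

which gives $m(B_h)\ge c\sqrt\mu$.

In $B_1$ we have $-\Delta w=m-z$, and therefore

$$w(0)=\frac1{|B_1|}\int_{B_1}w+\frac1{4\pi}\int_{B_1}\Big(\frac1{|x|}-\frac32+\frac{|x|^2}2\Big)(m-z)\,dx.$$

The kernel is non-negative and integrable, and it is at least $1/(2h)$ on $B_h$ for small $\mu$. By (6) and (7) we conclude that $w(0)\ge c\sqrt\mu/h-C\sqrt\mu$. This is bounded below by a positive constant as $\mu\to0$. $\square$

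## 6 Conclusion

For the model problem of [11] with Neumann conditions in two and three dimensions, we have determined the best general order of convergence of the central path in every space $W^{s,p}$ with $s\ge0$ and $1\le p<\infty$. It is given by (1) for $s<2/p$, and there is no positive order otherwise. In the interior, weak* convergence of the multipliers improves to strong convergence in $H^{-1}$, with a logarithmic rate that is sharp. Raising the order of the barrier function changes none of these rates, and it does not restore pointwise convergence of the controls in three dimensions.

Two refinements are left open. We have not proved the logarithmic estimate up to the boundary when the constraint is active there. We have also not shown that the exponents (1) are sharp for a single desired state rather than for a bounded family.
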